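# Switch Channel with Common Message and an Eavesdropper that Controls Its Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the switch channel, two transmitters send a common message and two confidential messages, and each of two receivers hears one transmitter at a time. The second receiver is entitled to the common message and eavesdrops on the other two. The secrecy capacity region is known when the switches are set at random. We ask what happens when the eavesdropper operates its own switch adaptively. For finite-alphabet memoryless links of positive capacity, we give a necessary and sufficient condition for a positive confidential rate, with the first receiver's switch either random or controlled. The common message can be indispensable for secrecy, although the eavesdropper may decode it. When both switches are controlled, secrecy can be possible even though both links of the eavesdropper are less noisy. We then study *certified secrecy*, which is required only on the event that the eavesdropper decodes the common message exactly. With a random switch at the first receiver, we determine the whole certified capacity region. With a controlled switch, we determine all achievable pairs of confidential rates, and the whole region for a class of less noisy eavesdroppers.

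## I. Introduction

Wyner [1] showed that channel noise can replace a secret key. Csiszár and Körner [2] added a common message for both receivers. They also proved that the secrecy capacity vanishes exactly when the eavesdropper's channel is less noisy than the main channel.

Multiple access versions were studied in [3], and with a common message that is itself confidential in [4]. Liu, Marić, Spasojević and Yates [5] solved the *switch channel*, in which the transmitters use different frequencies and each receiver listens to one at a time. Zivari-Fard, Akhbari, Ahmadian-Attari and Aref [6] found its secrecy capacity region in the multiple access setting, with a common message that the eavesdropper must decode. A multicast version appears in [7]. In these switch models, the eavesdropper's switch follows a known random law.

Eavesdroppers that choose their observations within a budget are treated in [8], [9]. In [10], the transmitter senses the adversary's actions, which may not depend on the adversary's observations. Ishai, Korb, Lou and Sahai [11] used idealized obfuscation to replace "less noisy" by "degraded" in the criterion of [2], for computationally bounded eavesdroppers.

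In this paper, the eavesdropper of [6] sets its switch as it pleases, using everything it has heard. There is no feedback, no key shared with a receiver, and no computational assumption. Such an eavesdropper can stay on one transmitter for the whole block, and it is natural to expect that a message it is entitled to read cannot protect that transmitter. We show that it can, in two ways.

1. The common message can serve as a key that cannot be collected together with the ciphertext. This leads to an exact condition for secrecy against all switching strategies (Theorems 1 and 2).
2. Decoding the common message can certify where the eavesdropper listened. Under the same condition, certified secrecy achieves the rates of an obedient eavesdropper when the first receiver's switch is random (Theorem 3). When that switch is controlled, it costs no confidential rate at all (Theorem 4).

Several ideas are borrowed. The certified criterion is modeled on quantum certified deletion [12], and hidden test positions come from quantum key distribution [13]. Lemma 2 adapts the construction of string oblivious transfer by privacy amplification [14]. Testing whether a receiver can imitate the legitimate output is the idea of [11]; here the switch performs the test in place of obfuscation.

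Section II describes the model. Sections III and IV treat unconditional and certified secrecy, and Section V concludes. The proofs are in the appendices.

## II. Notations and System Model

Alphabets are finite and logarithms are binary. We write $h$ for binary entropy, $d$ for total variation distance, and $\bar j=3-j$.

**Definition 1.** Transmitter $j\in\{1,2\}$ has input $X_j$. It has a memoryless link $F_j$ to receiver 1 with output $Y^{(j)}$, and a memoryless link $G_j$ to receiver 2 with output $Z^{(j)}$. *All four links have positive capacity* and independent noise. In slot $i$ the receivers observe
$$Y_i=(A_i,Y_i^{(A_i)}),\qquad Z_i=(B_i,Z_i^{(B_i)}),$$
where $A_i,B_i\in\{1,2\}$ are the switch positions.

- In *Model I*, as in [6], the $A_i$ are i.i.d. with $\Pr\{A_i=j\}=a_j\in(0,1)$.
- In *Model II*, $A_i$ is a function of $Y^{i-1}$ specified by the code. Here we put $a_1=a_2=1$.

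A *strategy* of receiver 2 consists of private coins $\Omega$, maps $B_i=B_i(\Omega,Z^{i-1})$, and an estimate $\widehat W_0(\Omega,Z^n)$. Its *view* is $(\Omega,Z^n)$.

**Definition 2.** A code of length $n$ has independent messages $W_u$, uniform on sets $\mathcal W_u$, for $u=0,1,2$. Transmitter $j$ maps $(W_0,W_j)$ and its own private randomness to $X_j^n$. The code specifies a decoder of all three messages for receiver 1 and a deterministic *nominal strategy* for receiver 2. The larger of their two error probabilities is $P_e$.

The leakage of a random variable $O$ is
$$L(O)=d(P_{W_1W_2O},\,P_{W_1W_2}P_O).$$
For a given strategy, let $\Gamma$ equal the view if $\widehat W_0=W_0$, and a fixed symbol $\bot$ otherwise.

**Definition 3.** A triple $(R_0,R_1,R_2)$ is achievable if for every $\epsilon>0$ there are arbitrarily long codes with $|n^{-1}\log|\mathcal W_u|-R_u|\le\epsilon$ and $P_e\le\epsilon$, such that *every* strategy satisfies

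- $L(\Omega,Z^n)\le\epsilon$, for *unconditional secrecy*;
- $L(\Gamma)\le\epsilon$, for *certified secrecy*.

Certified secrecy applies when receiver 2 must later show its estimate to receiver 1, who discards the confidential messages (keys, for example) if the estimate is wrong. It promises nothing about an eavesdropper that accepts getting $W_0$ wrong, even in a few bits.

We use four standard properties.

- (L1) Processing $O$ with independent randomness does not increase $L$.
- (L2) $|L(O)-L(O')|\le 2\Pr\{O\ne O'\}$.
- (L3) $L(O)\le 2d(P_{W_1W_2O},P_{W_1W_2}P')$ for every law $P'$.
- (L4) $I(W_1,W_2;O)\le 1+L(O)\log|\mathcal W_1\times\mathcal W_2|$, by coupling and Fano's inequality.

**Definition 4.** Let $\gamma_j\in(0,\infty]$ be the least constant such that
$$I(V;Y^{(j)})\le\gamma_j\,I(V;Z^{(j)})\quad\text{for all }p(v,x_j), \tag{1}$$
with $\gamma_j=\infty$ if there is none. Thus $\gamma_j\le1$ means that $G_j$ is less noisy than $F_j$. In Model I, the *advantage condition* is
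$$a_1\gamma_1+a_2\gamma_2>1. \tag{2}$$
In Model II, it is (2) together with the requirement that, for at least one $j$, $F_j$ is not a degraded version of $G_j$.

## III. Unconditional Secrecy

### A. Outer Bound

**Theorem 1 (Outer bound).** The following hold in both models.

(a) If the advantage condition fails, then $R_1=R_2=0$ under either secrecy criterion.

(b) If $a_j\gamma_j\le1$, then every triple achievable with unconditional secrecy satisfies $R_j\le R_0$.

*Proof.* See Appendix A.

### B. Achievability

**Theorem 2 (Achievability).** In either model, suppose that the advantage condition holds. Then for each $j$, some triple with $R_j>0$ is achievable with unconditional secrecy.

*Proof.* The transmitters send two independent strings. Receiver 1 obtains both. Receiver 2 can obtain either one, but is always left with a linear amount of uncertainty about the pair. The string of transmitter $\bar j$ is the common message, so transmitter $j$ knows both strings and can hash them into a one-time pad. The details are in Appendix B.

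**Remark 1.** Suppose that the advantage condition holds and that $a_1\gamma_1,a_2\gamma_2\le1$. Then no confidential rate is unconditionally achievable at $R_0=0$, but a positive one is achievable at some $R_0>0$. Unlike the regions of [2] and [6], this region is not closed under lowering the common rate.

## IV. Certified Secrecy

### A. Random Switch at Receiver 1

Let $\mathcal R$ be the set of nonnegative triples satisfying
$$R_0\le\min\{I(U;Y),\,I(U;Z|T)\}, \tag{3}$$
$$R_j\le I(V_j;Y|U)-I(V_j;Z|U),\qquad j=1,2, \tag{4}$$
for some law $p(u)p(v_1,x_1|u)p(v_2,x_2|u)$ and some function $T=T(U)\in\{1,2\}$. Here $Z=(T,Z^{(T)})$ and $Y=(A,Y^{(A)})$, where $A$ has law $(a_1,a_2)$ and is independent of the other variables. It suffices to take
$$|\mathcal U|\le2|\mathcal X_1||\mathcal X_2|+4,\qquad|\mathcal V_j|\le|\mathcal X_j|+1.$$

**Theorem 3.** In Model I, the certified secrecy capacity region is $\mathcal R$ if (2) holds, and $\mathcal R\cap\{R_1=R_2=0\}$ otherwise.

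*Proof.* The common message determines a listening schedule $T^n$ for receiver 2, and the wiretap code tolerates a small fraction of departures from it. Test symbols are hidden along the schedule. They unlock a fixed number of bits of the common message, which receiver 1 obtains separately by the protocol behind Theorem 2. A receiver 2 that departs too often loses these bits. The details and the converse are in Appendix C.

**Remark 2.** The converse to (3)–(4) uses secrecy only against the nominal strategy. It also applies to an i.i.d. switch, with $B_i$ adjoined to the auxiliary variable. Hence $\mathcal R$ contains the switch-channel capacity region of [6] for *every* switch probability of receiver 2.

### B. Controlled Switch at Receiver 1

Let $C_j$ and $C_j'$ be the capacities of $F_j$ and $G_j$.

**Theorem 4.** In Model II, suppose that the advantage condition holds.

(a) A nonnegative pair $(R_1,R_2)$ is achievable with certified secrecy, for some $R_0$, if and only if
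$$R_1/C_1+R_2/C_2\le1. \tag{5}$$

(b) Suppose in addition that, for each $j$, we have $\gamma_j\le1$ and one input law achieves both $C_j$ and $C_j'$. Then the certified secrecy capacity region is the union, over probability vectors $(\alpha_1,\alpha_2)$ and $(\tau_1,\tau_2)$, of the nonnegative triples satisfying
$$\begin{aligned}R_j&\le C_j\min\{\alpha_j,1-\tau_j\},\qquad j=1,2,\\ R_0&\le\tau_1C_1'+\tau_2C_2',\\ R_0+R_1+R_2&\le\alpha_1C_1+\alpha_2C_2.\end{aligned} \tag{6}$$

*Proof.* See Appendix D.

**Remark 3.** Inequality (5) is also the capacity region without an eavesdropper. By Theorem 1(a), certified secrecy in Model II therefore costs either all of the confidential rate or none of it.

### C. Examples

First take Model I with binary inputs, $a_1=a_2=1/2$ and noiseless $F_j$. Let each $G_j$ erase with probability $e\le1/2$. Then $\gamma_j=1/(1-e)$, so secrecy is possible exactly when $e>0$. In that case the certified region is
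$$R_0\le1-e,\qquad R_1+R_2\le\tfrac12,\qquad R_0+R_1+R_2\le1.$$
The first and last bounds are the capacities of the receivers. For the second, given $U$, transmitter $T$ contributes at most $0$ to (4) and the other transmitter at most $1/2$. To attain the bounds, take uniform $V_j=X_j$ and vary the law of $T$. Let $U$ reveal $T$, $X_T$, and the other input with a suitable probability. For comparison, a fair random switch at receiver 2 allows only $R_1+R_2\le e$.

Next take Model II. Let each $F_j$ be binary symmetric with crossover probability $0.1$, and let each $G_j$ erase with probability $e<1$. The contraction coefficient of $F_j$ is $0.64$ [15], so $\gamma_j=0.64/(1-e)$ and (2) always holds. Also, $F_j$ is a degraded version of $G_j$ exactly when $e\le0.2$. Hence secrecy is possible exactly when $e>0.2$.

For $0.2<e\le0.36$, the eavesdropper has the same kind of switch as receiver 1 and a less noisy link on both frequencies. Nevertheless, Theorem 2 gives unconditional secrecy at a positive rate. The certified region is
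$$R_0+R_1+R_2\le1-h(0.1)\approx0.531.$$

## V. Conclusions

We have determined when secret communication over the switch channel is possible against an eavesdropper that controls its switch, for finite memoryless links of positive capacity. In this setting the common message is a resource for secrecy. Under certified secrecy, we have found the capacity region of Model I and the confidential rates of Model II. The full region under unconditional secrecy remains open, as does the certified region of Model II for general links.

## Appendix A: Proof for Theorem 1

**Part (a).** We give a strategy that recovers $W=(W_0,W_1,W_2)$ with probability at least $1-2\epsilon$. Then $(W_1,W_2)$ can be guessed with that probability from the view, and also from $\Gamma$. Either criterion bounds this probability by $\epsilon+1/|\mathcal W_1\times\mathcal W_2|$. For $\epsilon<1/6$, both confidential message sets must be singletons.

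In Model II with both links degraded, receiver 2 degrades its outputs and runs the switching rule and decoder of receiver 1.

It remains to treat $a_1\gamma_1+a_2\gamma_2\le1$. Receiver 2 draws the $B_i$ i.i.d. with probabilities $\tau_j\ge a_j\gamma_j$. For a finite-valued real variable $\Phi$, put $v(O)=\operatorname{Var}E[\Phi|O]$. If $\Phi\to X_j\to(Y^{(j)},Z^{(j)})$ is a Markov chain, then
$$v(Y^{(j)})\le\gamma_j\,v(Z^{(j)}). \tag{7}$$
This is the local form of (1), as in [16]. To verify it, take $V\in\{\pm1\}$ with $E[V|\Phi]=t(\Phi-E\Phi)$. Then $I(V;O)=t^2v(O)/(2\ln2)+O(t^4)$, and we let $t\to0$.

Let $\Phi$ be a function of $W$, and condition on $(Y^{i-1},Z_{i+1}^n)$. This does not affect $B_i$ or the noise in slot $i$. Under the conditional law,
$$v(Z_i)=\sum_j\tau_jv(Z_i^{(j)})\ge\sum_ja_jv(Y_i^{(j)})\ge v(Y_i).$$
The last step is an equality in Model I. In Model II it holds because the conditioning fixes $A_i$. Replacing one slot at a time gives
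$$E\big[(E[\Phi|Z^n])^2\big]\ge E\big[(E[\Phi|Y^n])^2\big].$$
Summing over $\Phi=1\{W=w\}$, we obtain
$$E\max_wp(w|Z^n)\ge E\sum_wp(w|Z^n)^2\ge E\sum_wp(w|Y^n)^2\ge(1-\epsilon)^2.$$
Thus the maximum a posteriori estimate has the required accuracy.

**Part (b).** For arbitrary sequences $Y^n,Z^n$, telescoping $I(W_j;Z^i,Y_{i+1}^n|W_0)$ gives the identity of [2]:
$$I(W_j;Y^n|W_0)-I(W_j;Z^n|W_0)=\sum_i\big[I(W_j;Y_i|U_i)-I(W_j;Z_i|U_i)\big], \tag{8}$$
where $U_i=(W_0,Z^{i-1},Y_{i+1}^n)$.

Let $\tilde Y_i$ be $Y_i^{(j)}$, erased in Model I when $A_i\ne j$. The sequence $Y^n$ is a function of $\tilde Y^n$ and the outputs of $F_{\bar j}$. Given $W_0$, those outputs are independent of $(W_j,\tilde Y^n)$. By Fano's inequality, along codes with $\epsilon\to0$,
$$nR_j\le I(W_j;\tilde Y^n|W_0)+o(n). \tag{9}$$
Let receiver 2 stay on transmitter $j$. If $a_j\gamma_j\le1$, every term of (8), written for $\tilde Y^n$, is nonpositive. By (L4),
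$$nR_j\le I(W_j;Z^n|W_0)+o(n)\le I(W_j;Z^n)+H(W_0)+o(n)=nR_0+o(n).\qquad\blacksquare$$

## Appendix B: Proof for Theorem 2

A *hash* is a random function from a pairwise independent family with uniform values. On strings of $O(m)$ bits, it can be specified by $O(m)$ uniform bits. If $g$ has $M$ values and is independent of $\Xi$, the leftover hash lemma [17] gives, for every $\lambda>0$,
$$E\,d(P_{g(\Xi)|g},\mathrm{unif})\le\Pr\{p(\Xi)>\lambda\}+\tfrac12\sqrt{M\lambda}. \tag{10}$$
Indeed, the masses at most $\lambda$ contribute variance at most $\lambda/M$ to each value of $g$.

A transmitter *announces* $k$ bits by sending them in $O(k)$ slots while the other sends a fixed symbol. Since all links have positive capacity, receiver 1 and a receiver 2 that tunes in can decode them with vanishing maximal error. In secrecy arguments, we give announcements to receiver 2 without noise.

### 1) A lock

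Let $(\xi_l,\upsilon_l,\zeta_l)$, $l\le m$, be i.i.d. A *sampler* has side information independent of these triples. For $l=1,\dots,m$, it decides from what it already knows whether to see $\zeta_l$. Let $\nu$ be the number of symbols it sees, and let $\Theta$ be everything it knows at the end.

**Lemma 1.** Put $I^*=\min\{I(\xi;\upsilon),I(\xi;\zeta)\}$. Suppose that $c\ge0$ and $4\eta:=I^*-cI(\xi;\zeta)>0$. There is a randomized map, the *lock* $\Lambda(\xi^m,\kappa)$, from strings $\kappa$ of $\lfloor\eta m\rfloor$ bits to strings of $O(m)$ bits, with the following properties as $m\to\infty$, uniformly in $\kappa$.

(i) $\kappa$ is recoverable with vanishing error from $(\Lambda,\upsilon^m)$, and also from $(\Lambda,\zeta^m)$.

(ii) Uniformly over samplers, $E\big[1\{\nu\le cm\}\,d(P_{\Lambda|\Theta},\mathrm{unif})\big]\to0$.

*Proof.* Let $g=(g_1,g_2)$ be a hash whose parts have $\lceil m(H(\xi)-I^*+\eta)\rceil$ and $\lfloor\eta m\rfloor$ bits. Put
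$$\Lambda=(g,\ g_1(\xi^m),\ \kappa\oplus g_2(\xi^m)).$$
The rate of $g_1$ exceeds $H(\xi|\upsilon)$ and $H(\xi|\zeta)$, so Slepian–Wolf decoding [18] gives (i).

Let $\chi_l$ indicate that $\zeta_l$ is seen. Each decision is a function of earlier observations, so the posterior factors:
$$-\log p(\xi^m|\Theta)=\sum_l\Big[-\log p(\xi_l)-\chi_l\log\frac{p(\xi_l|\zeta_l)}{p(\xi_l)}\Big].$$
The terms are bounded. Given the side information and the earlier triples, term $l$ has mean $H(\xi)-\chi_lI(\xi;\zeta)$. Apply Chebyshev's inequality to the centered sum, which is a martingale. Outside an event of probability $O(1/m)$, the condition $\nu\le cm$ implies
$$p(\xi^m|\Theta)\le\lambda:=2^{-m(H(\xi)-I^*+3\eta)}.$$
Now apply (10) conditionally on $\Theta$, with $M\lambda\le2^{1-\eta m}$. ∎

### 2) One string out of two

**Lemma 2.** Assume (2). There are protocols of length $O(f)$, in which transmitter $j$ holds an $f$-bit string $\kappa_j$, with the following properties. All errors vanish as $f\to\infty$, uniformly in the strings and strategies.

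(i) Each receiver can recover the string of its choice. In Model I, receiver 1 recovers both.

(ii) The view of any strategy of receiver 2 can be simulated in total variation by drawing an index $J$ independently of the strings and reading only $\kappa_J$.

*Proof.* Choose $c_1,c_2\in(0,1)$ with $c_1+c_2=1$ and $c_j<a_j\gamma_j$. By the minimality of $\gamma_j$, some $p(v_j,x_j)$ satisfies
$$c_jI(V_j;Z^{(j)})<a_jI(V_j;Y^{(j)}).$$
We may assume $I(V_j;Z^{(j)})>0$: with a small probability, use a uniform input and let $V_j$ reveal it.

For $m$ slots, each transmitter draws i.i.d. pairs $(V_j,X_j)$ and sends $X_j$. Then each announces a lock for $\kappa_j$. In Lemma 1 we take $c=c_j$, $\xi=V_j$ and $\zeta=Z^{(j)}$, and we let $\upsilon$ be $Y^{(j)}$ erased with probability $1-a_j$. Taking $m$ proportional to $f$ gives (i).

Receiver 2 divides the $m$ slots between the transmitters, so it hears some transmitter $j$ at most $c_jm$ times. Let $\bar J$ be the least such $j$. The simulator runs these $m$ slots itself, forms lock $J$ correctly, and replaces lock $\bar J$ by uniform bits. With respect to lock $j$, receiver 2 is a sampler whose side information includes all the randomness of the other link and the other lock. Summing Lemma 1(ii) over $j$ gives (ii). ∎

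### 3) Both strings for receiver 1 only

**Lemma 3.** Assume the advantage condition. There is $\theta>0$ such that, for every $\epsilon>0$, there are protocols of arbitrarily large length $n$ with the following properties. Transmitter $j$ uses a string $K^{(j)}$ of $O(n)$ bits, and $K=(K^{(1)},K^{(2)})$ is uniform.

(i) Receiver 1 recovers $K$ with error at most $\epsilon$. For each $j$, some strategy of receiver 2 recovers $K^{(j)}$ with error at most $\epsilon$.

(ii) No strategy of receiver 2 guesses $K$ with probability above $\epsilon$.

(iii) Let $g$ be an independent hash onto $\lfloor\theta n\rfloor$ bits. For every strategy, $g(K)$ is within $\epsilon$ of being uniform and independent of $g$ and the view.

*Proof.* In Model I, apply Lemma 2 with $\kappa_j=K^{(j)}$. Given everything the simulator knows, $K$ is uniform on $2^f$ values. This gives (ii), and (10) gives (iii).

In Model II, assume by symmetry that $F_1$ is not a degraded version of $G_1$. The degraded versions of $G_1$ with output alphabet $\mathcal Y^{(1)}$ form a compact convex set, so a hyperplane strictly separates $F_1$ from them, as in [19]. Thus there is a payoff $u(x,y)$ such that, for a uniform input $X$,
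$$\mu_1:=E\,u(X,Y^{(1)})>\mu_2:=\max E\,u(X,\hat Y).$$
The maximum is over all $\hat Y$ produced from $Z^{(1)}$ by a channel. After rational approximation, scaling and shifting, $u$ takes values in $\{0,\dots,D\}$. Put $s=|\mathcal Y^{(1)}|$.

The protocol has $r$ rounds and uses the field $\mathbb F$ of size $2^f\ge rsD$. The string $K^{(1)}$ is a polynomial over $\mathbb F$ of degree less than
$$k=\lceil r(\mu_1+\mu_2)/2\rceil.$$
The string $K^{(2)}$ consists of $s-1$ vectors in $\mathbb F^D$ for each round. Adjoining their sum gives $s$ vectors $\sigma_y$, indexed by $y\in\mathcal Y^{(1)}$, of which any $s-1$ determine the last.

A round begins with one slot in which transmitter 1 sends a fresh uniform symbol $X$ and transmitter 2 sends a fixed symbol. Then Lemma 2 is run once for each $y$:

- Transmitter 1 offers the values of $K^{(1)}$ at the first $u(X,y)$ of $D$ field points reserved for this run alone.
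- Transmitter 2 offers $\sigma_y$.

The total length is $n=O(rf)$, with a constant depending only on the links.

Receiver 1 listens to $X$ and obtains an output $y_0$. It chooses transmitter 1 in run $y_0$ and transmitter 2 in the other runs. It thereby obtains all the $\sigma_y$, and $u(X,y_0)$ values of the polynomial. With probability $1-O(1/r)$, it collects at least $k$ values in total. A receiver 2 that always chooses transmitter $j$ obtains everything offered by that transmitter, and hence $K^{(j)}$. This proves (i).

Now fix any strategy, and replace the $rs$ runs one at a time by their simulators. For fixed $r$, the total error vanishes as $f\to\infty$. In a given round, let $\hat y$ be the first run in which transmitter 1's offer is read, chosen arbitrarily if there is none. Until then, receiver 2 learns about $X$ only through $Z^{(1)}$. Hence
$$E[u(X,\hat y)\mid K,\text{ earlier rounds}]\le\mu_2.$$
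Suppose that it reads transmitter 1's offer in $t\ge1$ runs of the round. The linear forms of $K$ that it learns in that round have rank at most
$$(s-t)D+u(X,\hat y)+(t-1)D=(s-1)D+u(X,\hat y).$$
The same bound holds for $t=0$, since the $\sigma_y$ have rank $(s-1)D$.

The dimension of $K$ is $r(s-1)D+k$. By Chebyshev's inequality for martingales, with probability $1-O(1/r)$ the total rank falls short of this by at least $r(\mu_1-\mu_2)/4$. Given the symbols $X$ and everything the simulators know, $K$ is uniform on the affine space consistent with the values read. This space has at least $2^{rf(\mu_1-\mu_2)/4}\ge2^{2\theta n}$ elements, for a fixed $\theta>0$. Taking $r$ large and then $f$ large gives (ii), and (10) gives (iii). ∎

### 4) The code

Let $W_0=K^{(\bar j)}$, let $W_{\bar j}$ be constant, and let $W_j$ have $\lfloor\theta n\rfloor$ bits. Transmitter $j$ draws $K^{(j)}$ privately. After the protocol of Lemma 3, it announces $g$ and $W_j\oplus g(K)$.

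Property (i) gives reliability at both receivers. Property (iii) and (L3) bound the leakage by $2\epsilon$ for every strategy. The total length is $O(n)$, so the rates are bounded and the rate of $W_j$ is bounded away from zero. A convergent subsequence of rate triples completes the proof. ∎

## Appendix C: Proof for Theorem 3

### 1) Converse

Use the nominal strategy. By (L2) and (L4), $I(W_1,W_2;Z^n)=o(n)$. Hence
$$I(W_j;Z^n|W_0)\le I(W_j;Z^n)+H(W_0|Z^n)=o(n).$$
By Fano's inequality, $nR_j$ is at most the right side of (8) plus $o(n)$.

Put $T_i=B_i$, which is a function of $Z^{i-1}$ and hence of $U_i$. The chain rule gives
$$I(W_0;Z^n)\le\sum_iI(U_i;Z_i|T_i),\qquad I(W_0;Y^n)\le\sum_iI(U_i;Y_i).$$
Both left sides are at least $nR_0-o(n)$.

Given $W_0$, the pairs $(W_1,X_1^n)$ and $(W_2,X_2^n)$ are independent. The likelihood of $(Z^{i-1},Y_{i+1}^n)$ is a function of $X_1^n$ times a function of $X_2^n$, because each observation records its switch position. The two pairs therefore remain independent given $U_i$. Moreover, $A_i$ and the noise in slot $i$ are independent of $U_i$, the messages and the inputs.

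Take $V_j=W_j$ and adjoin a uniform time index to $U_i$. This gives (3)–(4) up to $o(1)$.

Carathéodory's theorem gives the cardinality bounds. For $U$, preserve $p(t,x_1,x_2)$, $H(Y|U)$, $H(Z|U)$ and the two differences in (4). For $V_j$, given $U=u$, preserve $p(x_j|u)$ and the corresponding difference. Hence $\mathcal R$ is closed and contains every achievable triple. If (2) fails, Theorem 1(a) also gives $R_1=R_2=0$.

### 2) Codebook generation and encoding

We prove achievability in a form that also serves Model II. In Model I, let $Q$ be constant. In Model II, let $A$ be a function of $U$ and put $Q=A$. We show that, under the advantage condition, every nonnegative triple satisfying (4) and
$$R_0\le\min\{I(U;Y|Q),\,I(U;Z|Q,T)\} \tag{11}$$
is achievable with certified secrecy.

We may assume that each rate is zero or strictly below its bound. If $R_j=0$, take $V_j$ constant and $R_j'=0$. Otherwise put $R_j'=I(V_j;Z|U)+3\eta$, with $\eta>0$ so small that $R_j+R_j'<I(V_j;Y|U)$.

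The *main part* has $b+1$ blocks of length $N$, and $n=(b+1)N$ denotes its length. For each block, independently generate:

- a sequence $q^N$ from $p(q)$;
- sequences $t^N(m')$ from $p(t|q)$;
- sequences $u^N(m',m)$ from $p(u|q,t)$;
- sequences $v_j^N(m',m,w_j,l_j)$ from $p(v_j|u)$.

The indices $m',m$ have rate $R_0$, while $w_j$ and $l_j$ have rates $R_j$ and $R_j'$.

The main common message is $\mathbf M=(m_1,\dots,m_b)$, with $m_0=m_{b+1}=1$. Block $k$ uses $(m',m)=(m_{k-1},m_k)$, a fresh part $w_j$ of $W_j$, and a private uniform $l_j$. Thus $\mathbf M$ determines a schedule $T^n$.

Each transmitter privately *marks* each slot independently with probability $\delta$. In a marked slot it sends a fresh uniform *test symbol*. In the other slots it draws its input from $p(x_j|u,v_j)$. Choose $\delta>0$ so small that the strict inequalities on $R_0$ and $R_j+R_j'$ survive this perturbation.

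### 3) Decoding and probability of error

In block $k$, the nominal receiver 2 knows $m_{k-1}$, follows $t^N(m_{k-1})$, and decodes $m_k$. Receiver 1, which in Model II follows $q^N$, decodes backwards. Knowing $m_k$, it finds $m_{k-1}$ and then each $(w_j,l_j)$. By the packing lemma [18], these steps succeed when
$$R_0<I(U;Z|Q,T),\qquad R_0<I(U;Y|Q),\qquad R_j+R_j'<I(V_j;Y|U).$$
Indices of rate zero need no decoding. So the expected error vanishes as $N\to\infty$. This already proves achievability when $R_1=R_2=0$, without the advantage condition.

### 4) Leakage under few departures

Let $\Sigma$ consist of $\mathbf M$, all marks and all test symbols. For a fixed set $\mathcal D$ of slots, let $Z^n[\mathcal D]$ be the output when the switch differs from $T^n$ exactly on $\mathcal D$. We claim that, for some $\beta>0$ independent of $N$,
$$\sum_{|\mathcal D|\le2\beta n}L(\Sigma,Z^n[\mathcal D])\longrightarrow0 \tag{12}$$
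in expectation over the codebooks.

Fix $\mathcal D$, the messages, a block, and a transmitter $j$. Let $O_i$ consist of its mark, its test symbol if there is one, and $Z_i^{(j)}$ if the switch is on $j$. Let $\bar P$ be the law of $O^N$ given $u^N$ when the $V_{j,i}$ are drawn independently from $p(v_j|u)$. If $V_j$ is constant, $O^N$ has exactly this law. Otherwise, the one-shot soft-covering lemma [20] states that, for every $t$,
$$E\,d(P_{O^N|\text{messages, codebook}},\bar P)\le\Pr\Big\{\sum_i\imath_i>t\Big\}+\tfrac12\,2^{(t-NR_j')/2},$$
where $\imath_i=\log[p(V_{j,i}|U_i,O_i)/p(V_{j,i}|U_i)]$.

Under random coding, the $\imath_i$ are independent and bounded in absolute value by a constant $c_0$. Outside $\mathcal D$, their mean is $(1-\delta)I(V_j;Z|U)$. Require $2\beta(b+1)c_0\le\eta$, and take $t=N(I(V_j;Z|U)+2\eta)$. By Hoeffding's inequality, the right side is at most $2^{-c_1N}$ for large $N$, where $c_1>0$ does not depend on $\beta$ or $\mathcal D$.

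Given the messages and codebooks, the observations of different blocks and transmitters are independent. Their reference laws $\bar P$ depend on the messages only through $\mathbf M$. By (L3), each term of (12) has expectation at most $4(b+1)2^{-c_1N}$. For $\beta<1/4$ there are at most $2^{nh(2\beta)}$ terms, so it suffices to require also that $(b+1)h(2\beta)<c_1$.

Fix codebooks for which both the decoding error and the sum in (12) vanish.

### 5) The certificate

Fix $\epsilon>0$ and one protocol from Lemma 3. Let $K_1,K_2$ be independent copies of its pair $K$, and put
$$W_0=(\mathbf M,K_1,K_2).$$
Let $\rho=\delta\beta/4$. For transmitter $j$, use Lemma 1 with $\xi$ a test symbol, $\upsilon=\zeta=Z^{(j)}$ and $c=1-\rho$. This is allowed because $G_j$ has positive capacity. Fix $m\ge1/(4\rho^2\epsilon)$ so large that each lock holds $K_j$ and has both errors at most $\epsilon$.

Let $\mathcal J_j$ be the set of slots marked by transmitter $j$ in which $T_i=j$. After the main part, transmitter $j$ draws a uniform $m$-subset $\mathcal S_j\subseteq\mathcal J_j$. It announces $\mathcal S_j$ and a lock for $K_j$ made from the test symbols in $\mathcal S_j$. If $|\mathcal J_j|<m$, it announces $K_j$ instead. Finally, the protocol of Lemma 3 is run for $K_1$ and for $K_2$.

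These steps take $O(\log n)$ slots. The nominal receiver 2 opens both locks, and receiver 1 obtains $K_1,K_2$ from the final runs. Each has error at most $2\epsilon+o(1)$.

### 6) Leakage under an arbitrary strategy

By conditioning on the coins, we may take the strategy to be deterministic. All the estimates below are uniform over strategies. Let $N_j$ count the slots of the main part with $T_i=j\ne B_i$. We claim that
$$\Pr\{N_j\ge\beta n,\ \widehat W_0=W_0\}\le3\epsilon+o(1). \tag{13}$$

The mark in slot $i$ is independent of $\mathbf M$ and of all earlier slots, and these determine $T_i$ and $B_i$. Hence the number of slots of $\mathcal J_j$ missed by receiver 2 differs from $\delta N_j$ by a martingale of variance at most $n$. Except with probability $o(1)$, the event $N_j\ge\beta n$ therefore implies at least $2\rho n$ missed slots in $\mathcal J_j$. In that case, since $|\mathcal J_j|\le n$, Chebyshev's inequality for sampling without replacement shows that at least $\rho m$ slots of $\mathcal S_j$ are missed, except with probability $1/(4\rho^2m)\le\epsilon$.

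Now condition on the messages, the marks and the sampled sets. Give receiver 2 all remaining randomness of the main part and of the other lock, except the test symbols and noise of transmitter $j$ in $\mathcal S_j$. It is then a sampler for those symbols. On the event that it misses at least $\rho m$ of them, Lemma 1(ii) lets us replace lock $j$ by uniform bits, at a cost of $\epsilon$.

After this replacement, $K_j$ enters the view only through its own run of Lemma 3. Receiver 2 could generate everything else with private coins. By Lemma 3(ii), it guesses $K_j$ with probability at most $\epsilon$. This proves (13).

Let $\mathcal E=\{N_1+N_2\le2\beta n\}$. Let $O=(\Sigma,Z^n)$ on $\mathcal E$, and $O=\bot$ otherwise. The event that the strategy departs from the schedule exactly on $\mathcal D$ is determined by $(\mathbf M,Z^n[\mathcal D])$, and on this event $Z^n=Z^n[\mathcal D]$.

Thus, away from $\bot$, the signed measure $P_{W_1W_2O}-P_{W_1W_2}P_O$ is a sum of restrictions of the signed measures in (12). For each message pair, its mass at $\bot$ is minus the sum of its other masses. Therefore $L(O)$ is at most twice the sum in (12), and tends to zero.

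Let $\Gamma'=\Gamma$ on $\mathcal E$, and $\Gamma'=\bot$ otherwise. The strings $K_1,K_2$ and all transmissions after the main part are generated from $\Sigma$ and fresh randomness. By (L1), $L(\Gamma')\le L(O)$. By (13), $\Pr\{\Gamma\ne\Gamma'\}\le6\epsilon+o(1)$. Hence (L2) gives
$$L(\Gamma)\le12\epsilon+o(1).$$
The rates tend to $(bR_0/(b+1),R_1,R_2)$. Since $\epsilon$ and $b$ are arbitrary, the proof is complete. ∎

## Appendix D: Proof for Theorem 4

**Converse.** Let $\alpha_j$ and $\tau_j$ be the expected fractions of slots in which receiver 1 and the nominal receiver 2 listen to transmitter $j$. Pass to a subsequence of codes on which these converge.

By Fano's inequality, $nR_j\le I(W_j;Y^n|W_0,X_{\bar j}^n)+o(n)$. In the chain rule for this quantity, slot $i$ contributes at most $C_j$ if $A_i=j$, and zero otherwise. Hence $R_j\le\alpha_jC_j$, which gives (5). The chain rules for $I(W_0,W_1,W_2;Y^n)$ and $I(W_0;Z^n)$ give the last two bounds of (6) in the same way.

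For the remaining bound, combine (9) with $I(W_j;Z^n|W_0)=o(n)$, which holds as in Appendix C. Apply (8) with $\tilde Y^n$ in place of $Y^n$. The value of $U_i$ determines $B_i$. If $B_i=j$, the term is nonpositive because $\gamma_j\le1$. Otherwise it is at most $C_j$. Hence $R_j\le(1-\tau_j)C_j$.

**Achievability.** We use (4) and (11). For part (a), let $U=A$ have law $(\alpha_1,\alpha_2)$, and put $T=\bar A$. When $A=j$, let $V_j=X_j$ achieve $C_j$ and let $V_{\bar j}$ be constant. Then (4) reads $R_j\le\alpha_jC_j$.

For part (b), give $A$ and $T$ the laws $(\alpha_1,\alpha_2)$ and $(\tau_1,\tau_2)$, and couple $A$ maximally with $\bar T$. Then
$$\Pr\{A=j\ne T\}=\min\{\alpha_j,1-\tau_j\}.$$
Draw the inputs independently from their capacity-achieving laws, and put $V_j=X_j$. When $A=j\ne T$, declare the slot confidential with probability $\lambda_j$. Let $U$ reveal $A$, $T$, this declaration and both inputs, except that $X_A$ is withheld in a confidential slot.

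Then $I(V_j;Z|U)=0$, and (4) allows $R_j=\lambda_jC_j\min\{\alpha_j,1-\tau_j\}$. With these rates,
$$I(U;Y|A)=\alpha_1C_1+\alpha_2C_2-R_1-R_2,\qquad I(U;Z|A,T)=\tau_1C_1'+\tau_2C_2'.$$
Varying $\lambda_1,\lambda_2\in[0,1]$ gives (6). ∎
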